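\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\APAL}{\ensuremath{\mathit{APAL}}}
\newcommand{\PAPAL}{\ensuremath{\mathit{APAL}^{+}}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\langm}{\mathcal{L}^{\mathit{mso}}}
\newcommand{\Dia}{\Diamond}
\renewcommand{\phi}{\varphi}

\title{Positive Announcements and the Alternation Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Arbitrary public announcement logic} (\APAL) quantifies over announcements of epistemic formulas, and its variant \PAPAL{} over announcements of positive formulas. Van Ditmarsch, French and Hales showed, using infinite models, that the two logics are incomparable in expressivity. The positive formulas are the first level of the modal alternation hierarchy $\Pi_1\subseteq\Pi_2\subseteq\dots$, whose union $\Pi_\omega$ is the epistemic language, and every level determines an announcement quantifier. We show that, for two or more agents, none of these quantifiers is definable from all the others together, even on finite $\mathcal{S}5$ models with one atom. We also show that \APAL{} and \PAPAL{} each have a formula that the other logic cannot express even when it is extended with common knowledge and quantification over arbitrary sets of states. This second result holds already on finite chains for two agents and one atom.
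\end{abstract}

\section{Introduction and overview}

In public announcement logic \cite{plaza} the formula $[\psi]\phi$ says that $\phi$ holds once the model has been restricted to the states satisfying $\psi$. Arbitrary public announcement logic (\APAL) \cite{apal} adds a quantifier over the announced formula $\psi$, which may be any epistemic formula. In positive arbitrary public announcement logic (\PAPAL) \cite{positive} the quantifier ranges over the positive formulas only, those in which no knowledge operator is in the scope of a negation.

Narrowing the range of the quantifier does not simply weaken the logic. Van Ditmarsch, French and Hales \cite{positive} proved that, for multiple agents, \APAL{} and \PAPAL{} are incomparable. Both halves of their proof use infinite models. Both also rely on a formula being unable to detect a certain change made beyond its epistemic depth. Three questions are therefore natural. Is there anything special about these two ranges? Do the logics still differ on finite models? And do they still differ in the presence of operators, such as common knowledge, that look arbitrarily far? The second question is a separate one because \APAL{} lacks the finite model property \cite{nofmp}. The third is a separate one because the two models used in one half of that proof can be told apart with a single common knowledge operator.

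We grade announcements by the number of alternations between knowledge and ignorance. Level $\Pi_0$ consists of the Booleans and level $\Pi_1$ of the positive formulas. At level $\Pi_2$ one may announce knowledge about ignorance, as in ``$a$ knows that $b$ does not know $p$'', and so on. The union $\Pi_\omega$ is the whole epistemic language. Let $\Dia_n\phi$ say that $\phi$ holds after some true announcement from $\Pi_n$. Then $\Dia_1$ is the quantifier of \PAPAL{} and $\Dia_\omega$ is that of \APAL. Assume that there are two agents $a,b$ and an atom $p$, and let
\[ \theta \ := \ K_a p\wedge\neg K_bK_a p . \]
This is the formula used in \cite{apal} to separate \APAL{} from epistemic logic.

Our main result (Theorem~\ref{thm.main}) is that, for every $n\in\{1,2,\dots,\omega\}$, the formula $\Dia_n\theta$ cannot be expressed on finite models using the quantifiers of all other levels, however they are nested and combined with explicit announcements. So \PAPAL{} and \APAL{} are two members of an infinite sequence of pairwise incomparable logics. More precisely, sets of these quantifiers are ordered by expressivity exactly as they are ordered by inclusion.

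For the original pair we prove more (Theorems~\ref{thm.mso1} and~\ref{thm.mso2}). On finite chains, $\Dia_\omega\theta$ cannot be expressed in \PAPAL, and $\Dia_1\theta$ cannot be expressed in \APAL, even if these logics are extended with common knowledge and with quantifiers over arbitrary sets of states. Such extensions contain the modal $\mu$-calculus. We do not prove this stronger kind of separation between two levels that are both at least $2$.

Other restrictions of the \APAL{} quantifier have been studied; see \cite{tba} for a survey. The quantifier $\Dia_0$ is that of Boolean arbitrary public announcement logic \cite{bapal}. In \cite{almost} announcements are restricted by their atoms or by implication, and expressivity results for announcements made by groups of agents are given in \cite{groups}. Quantified announcements are combined with common knowledge in \cite{ck}. The classes $\Pi_n$ themselves are familiar from concurrency theory: their duals characterise the nested simulations of Groote and Vaandrager \cite{gv}. To our knowledge, the quantifiers $\Dia_n$ for $1<n<\omega$ have not been considered before. Their independence is not a direct consequence of the strictness of the nested simulation hierarchy. A sequence of low-level announcements can have the effect of a high-level one, and a high-level quantifier ranges over all low-level announcements as well.

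Section~\ref{sec.logics} defines the logics and collects the tools we need. Section~\ref{sec.mso} compares \APAL{} and \PAPAL{} in the presence of set quantifiers. Section~\ref{sec.levels} proves the independence of the levels $1,2,\dots,\omega$.

\section{Public announcement logics}\label{sec.logics}

We fix a countable set $A$ of agents, containing distinct agents $a$ and $b$, and a countable set $P$ of atoms, containing $p$. The letter $c$ ranges over agents.

\subsection{Structural notions}

An \emph{(epistemic) model} $M=(S,\sim,V)$ has a non-empty set $S$ of states, an equivalence relation $\sim_c$ on $S$ for each agent $c$, and a valuation $V:P\to\mathcal{P}(S)$. We write $M_s$ for $M$ with designated state $s$, and $M|X$ for the restriction of $M$ to a non-empty $X\subseteq S$. Paths, distances and connected components are taken with respect to the union of the relations $\sim_c$. Bisimulations are defined as usual \cite{bdv}. A \emph{homomorphism} is a map $h$ between models such that $s$ and $h(s)$ satisfy the same atoms and $s\sim_c t$ implies $h(s)\sim_c h(t)$.

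In all models that we construct, atoms other than $p$ are false everywhere and agents other than $a,b$ have the identity relation. Such atoms and agents can be eliminated from any formula evaluated in these models or their restrictions, so we ignore them from now on.

It is convenient to present some models as graphs whose \emph{edges} are the states and whose vertices are the equivalence classes.

\begin{definition}
A \emph{layered graph} is a finite, connected, simple, bipartite graph with at least one edge and a distinguished vertex, the \emph{root}. The \emph{depth} of a vertex is its distance from the root, and the depth of an edge is that of its deeper endpoint. Let $c_j=a$ for odd $j$ and $c_j=b$ for even $j$. A vertex of depth $j$ \emph{belongs to} agent $c_j$.

We regard a layered graph as a model. Its states are its edges, $e\sim_c f$ iff $e$ and $f$ share an endpoint that belongs to $c$, and $p$ is true exactly at the edges of depth $1$.
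\end{definition}

We picture the root at the top, so to \emph{descend} is to increase depth. A depth-preserving graph homomorphism between layered graphs induces a homomorphism of models.

\subsection{Syntax and semantics}

Epistemic formulas are built from atoms with the Boolean connectives and the operators $K_c$. We write $L_c$ for $\neg K_c\neg$.

\begin{definition}
$\Pi_0$ is the set of Boolean formulas. The set $\Pi_{k+1}$ is generated by
\[ \phi ::= \psi \mid \neg\psi \mid (\phi\wedge\phi)\mid(\phi\vee\phi)\mid K_c\phi \qquad (\psi\in\Pi_k), \]
and $\Pi_\omega=\bigcup_{k}\Pi_k$. A \emph{level} is an element of $\{0,1,2,\dots,\omega\}$.
\end{definition}

We also say that a formula is in $\Pi_k$ when it is equivalent to a member of $\Pi_k$. In this sense $\Pi_1$ is the set of positive formulas of \cite{positive}, and $\Pi_\omega$ is the set of all epistemic formulas.

\begin{definition}
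For a set $I$ of levels, the language $\lang(I)$ of the logic $\APAL_I$ is
\[ \phi ::= q \mid \neg\phi\mid(\phi\wedge\phi)\mid K_c\phi\mid[\phi]\phi\mid\Box_k\phi \qquad (q\in P,\ c\in A,\ k\in I). \]
Atoms and connectives have their usual meaning, and
\[\begin{array}{lll}
M_s\models K_c\phi & \text{iff} & M_t\models\phi \text{ for all } t\sim_c s,\\
M_s\models[\psi]\phi & \text{iff} & M_s\not\models\psi \text{ or } (M|\psi)_s\models\phi,\\
M_s\models\Box_k\phi & \text{iff} & M_s\models[\alpha]\phi \text{ for all } \alpha\in\Pi_k,
\end{array}\]
where $M|\psi$ is the restriction of $M$ to the states that satisfy $\psi$.
\end{definition}

We write $\Dia_k$ for $\neg\Box_k\neg$. Thus $\APAL_{\{1\}}$ is \PAPAL{} and $\APAL_{\{\omega\}}$ is \APAL. The \emph{epistemic depth} $d(\phi)$ is the nesting depth of the operators $K_c$, with $d(\Box_k\phi)=d(\phi)$ and $d([\psi]\phi)=d(\psi)+d(\phi)$. One logic is \emph{at least as expressive} as another on a class of pointed models if every formula of the second is equivalent on that class to a formula of the first. Two logics are \emph{incomparable} if neither is at least as expressive as the other.

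\begin{definition}
The language $\langm(I)$ extends the grammar of $\lang(I)$ with set variables $Z$ and the constructs $C\phi$ and $\exists Z\,\phi$. The formula $C\phi$ is true at $s$ iff $\phi$ is true throughout the component of $s$. A set variable is evaluated like an atom, also under model restriction, and $\exists Z$ ranges over all subsets of the current model. The quantifier $\Box_k$ still ranges over $\Pi_k$, whose formulas contain no set variables. A \emph{sentence} is a formula without free set variables.
\end{definition}

Set variables may occur free in explicit announcements and in the scope of $\Box_k$. If $\phi$ is monotone in $Z$, its least fixed point is expressed by $\forall Z\,(C(\phi\to Z)\to Z)$. So $\langm(I)$ contains the modal $\mu$-calculus.

\begin{lemma}\label{lem.inv}
The truth of a formula of $\langm(I)$ at $s$ depends only on the component of $s$, together with the values of the free variables on it. Formulas of $\lang(I)$ are invariant under bisimulation.
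\end{lemma}
\begin{proof}
Both claims hold for epistemic formulas, and both extend by induction on formulas, for all models at once, as in \cite{positive}. For $[\psi]\phi$ and $\Box_k\phi$ one uses the following facts about an announced formula $\psi$ for which the claim is known. The component of $s$ in $M|\psi$ is determined by the component of $s$ in $M$. A bisimulation between $M$ and $M'$ restricts to one between $M|\psi$ and $M'|\psi$.
\end{proof}

Let $O$ be the one-state model in which $p$ is false. The next lemma is a local form of \cite[Lemma 3.2]{apal}.

\begin{lemma}\label{lem.const}
Let $\phi\in\lang(I)$. If $p$ is false at all states of $M$ within distance $d(\phi)$ of $s$, then $M_s\models\phi$ iff $O\models\phi$.
\end{lemma}
\begin{proof}
By induction on $\phi$, for all $M_s$. Atoms and connectives are immediate. In $O$, both $K_c\psi$ and $\Box_k\psi$ are equivalent to $\psi$, and $[\chi]\psi$ is equivalent to $\chi\to\psi$. For $K_c\psi$, the induction hypothesis applies to $\psi$ at every $t\sim_c s$. For $[\chi]\psi$ it applies to $\chi$ at $s$. For $[\chi]\psi$ and $\Box_k\psi$ it applies to $\psi$ at $s$ in every restriction of $M$ containing $s$, including $M$ itself. The claim follows in each case.
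\end{proof}

All models in which we test $\Dia_n\theta$ have the same \emph{centre}
\[ x_2 \ \sim_a\ x_1\ \sim_b\ y_1\ \sim_a\ y_2 . \]
Here $x_1$ is the designated state, $p$ is true at $x_1,y_1$ and false at $x_2,y_2$, and each of the three displayed pairs is an entire equivalence class. For a set $X$ containing $x_1$ we then have
\begin{equation}\label{eq.centre}
(M|X)_{x_1}\models\theta \quad\text{iff}\quad y_1,y_2\in X \text{ and } x_2\notin X .
\end{equation}

\subsection{Formulas of bounded alternation}

For states $s,t$, possibly of different models, we write $s\preceq_k t$ if every $\Pi_k$ formula true at $t$ is true at $s$. We write $s\equiv_k t$ if both $s\preceq_k t$ and $t\preceq_k s$. In this subsection $k$ is finite.

\begin{lemma}\label{lem.def}
Let $M$ be finite and let $\equiv_k$ be the identity on $M$. Then every state is defined by a conjunction of $\Pi_k$ formulas and negated $\Pi_k$ formulas, and every set of states is defined by a $\Pi_{k+1}$ formula.
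\end{lemma}
\begin{proof}
To define $s$, choose for each $t\neq s$ a $\Pi_k$ formula or negated $\Pi_k$ formula that is true at $s$ and false at $t$, and take the conjunction. To define a set, take a disjunction.
\end{proof}

\begin{lemma}\label{lem.hom}
Let $h:M\to M'$ be a homomorphism.
\begin{enumerate}
\item If $s\equiv_k h(s)$ for all $s$, then $s\preceq_{k+1}h(s)$ for all $s$.
\item Suppose that for all $s$, all $c$ and all $t'\sim_c h(s)$ there is $t\sim_c s$ with $t'\preceq_k h(t)$. Then $s\equiv_k h(s)$ for all $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We use induction on the grammar of $\Pi_{k+1}$. The base cases hold by assumption, and $\wedge,\vee$ are immediate. If $K_c\phi$ is true at $h(s)$ and $t\sim_c s$, then $\phi$ is true at $h(t)$ and hence at $t$.

(2) We show by induction that $s$ and $h(s)$ agree on every subformula of a $\Pi_k$ formula. The only case of interest is a subformula $K_c\phi$, and then $\phi\in\Pi_k$. Its truth passes from $h(s)$ to $s$ as in (1). Conversely, let $K_c\phi$ be true at $s$, let $t'\sim_c h(s)$, and take $t$ as in the assumption. Then $\phi$ is true at $t$, so at $h(t)$ by induction, and so at $t'$.
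\end{proof}

For a depth-preserving homomorphism of layered graphs, the assumption of (2) reads: for every vertex $w$ and every edge $f$ at $h(w)$, there is an edge $e$ at $w$ with $f\preceq_k h(e)$.

Let $\delta_1:=p$ and $\delta_{j+1}:=L_{c_j}\delta_j$. In a layered graph, every vertex other than the root has a neighbour above it. So, by induction on $j$, the formula $\delta_j$ is true exactly at the edges of depth at most $j$. Note that $\neg\delta_j\in\Pi_1$. Positive formulas can say little more than this about layered graphs. For two infinite legs this was shown in \cite{positive}.

\begin{lemma}\label{lem.depth}
Let $e$ and $f$ be edges of layered graphs, of depths $i$ and $j$. Then $e\preceq_1 f$ if $i\geq j\geq2$, and also if $i=j=1$ and $f$ is adjacent to an edge of depth $2$.
\end{lemma}
\begin{proof}
Call such a pair $(e,f)$ related. Related edges agree on $p$. By induction on positive formulas, it is enough to find for each $e'\sim_c e$ an $f'\sim_c f$ such that $(e',f')$ is related.

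Let $j\geq2$. If $e'$ has depth at least $j$, take $f'=f$. Otherwise $i=j$, $c=c_{j-1}$, and $e'$ has depth $j-1$. Then take for $f'$ an edge of depth $j-1$ at the upper endpoint of $f$.

Let $i=j=1$. If $e'$ has depth $1$, take $f'=f$. Otherwise $c=a$ and $e'$ has depth $2$, and we take for $f'$ an edge of depth $2$ adjacent to $f$.
\end{proof}

\section{Expressivity with set quantifiers}\label{sec.mso}

In this section we give two families of finite chains. On each family one quantifier can compare the lengths of two legs, whereas its competitors can be eliminated in favour of monadic second-order logic (MSO), which cannot.

\subsection{Chains and words}

A word over $\{0,1\}$ with one underlined letter denotes a pointed \emph{chain}. The states are the positions, $p$ is true at the letters $1$, and the underlined position is designated. Consecutive positions are linked alternately by $a$ and by $b$, where the link to the right of the designated position is a $b$-link. We also view a chain as a relational structure $(S,\sim_a,\sim_b,p)$ in which MSO formulas can be evaluated.

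\begin{definition}
Let $X$ be a connected set of states of $M$ and let $s\in X$. A \emph{$k$-outcome} of $(X,s)$ is the component of $s$ in $(M|X)|\alpha$, for some $\alpha\in\Pi_k$ with $(M|X)_s\models\alpha$. Level $k$ is \emph{tame} on a class of chains if there is an MSO formula $\mathit{out}_k(s,X,Y)$ that, in every chain of the class and for all such $X$ and $s$, says that $Y$ is a $k$-outcome of $(X,s)$.
\end{definition}

Components are definable in MSO. So level $0$ is always tame, as the only Boolean announcements to consider are $\top$, $p$ and $\neg p$.

\begin{lemma}\label{lem.pump}
Let $M(m,m')$ be the pointed chain $u^m\,v\,w^{m'}$ for $m,m'\geq0$, where $u,v,w$ are fixed words and $v$ contains the underlined letter. Suppose that all levels in $I$ are tame on these chains. Then for every sentence $\phi\in\langm(I)$ there are $m<m'$ such that $M(m,m)$ and $M(m',m)$ agree on $\phi$.
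\end{lemma}
\begin{proof}
We translate each $\psi\in\langm(I)$ into an MSO formula $\psi^\circ(s,X)$ that expresses $(M|X)_s\models\psi$ for connected $X$ containing $s$. Let $p^\circ$ be $p(s)$, let $Z^\circ$ be $s\in Z$, and let the translation commute with $\neg$, $\wedge$ and $\exists Z$. Further,
\begin{align*}
(K_c\psi)^\circ(s,X) &:= \forall t\in X\,(s\sim_c t\to\psi^\circ(t,X)),\\
(C\psi)^\circ(s,X) &:= \forall t\in X\ \psi^\circ(t,X),\\
(\Box_k\psi)^\circ(s,X) &:= \forall Y\,(\mathit{out}_k(s,X,Y)\to\psi^\circ(s,Y)).
\end{align*}
Finally, $([\chi]\psi)^\circ(s,X)$ says that if $s$ lies in $\{t\in X\mid\chi^\circ(t,X)\}$, then $\psi^\circ(s,Y)$ holds for the component $Y$ of $s$ in this set. The translation is correct by induction and Lemma~\ref{lem.inv}.

The relations $\sim_a,\sim_b$ are MSO-definable from the word, since the agent of a link is determined by the parity of its offset from the underlined letter. By the theorem of B\"uchi, Elgot and Trakhtenbrot, every MSO-definable set of finite words is regular \cite{buchi,elgot}. So some deterministic finite automaton accepts $u^mvw^{m'}$ iff $M(m,m')\models\phi$. Choose $m<m'$ such that $u^m$ and $u^{m'}$ lead to the same state of this automaton.
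\end{proof}

\subsection{APAL$^+$ with set quantifiers does not contain APAL}

Consider the chains
\[ E(m,m') \ := \ 0^{m}\ 0\,\underline{1}\,1\,0\ 0^{m'} \qquad(m,m'\geq0). \]
They are finite versions of the models used for this direction in \cite{positive}. Each is a layered graph with two legs $x_1,\dots,x_{m+2}$ and $y_1,\dots,y_{m'+2}$, where the index is the depth.

\begin{lemma}\label{lem.Etest}
Let $2\leq n\leq\omega$. Then $\Dia_n\theta$ is false in $E(m,m)$, and true in $E(m,m')$ if $m>m'$.
\end{lemma}
\begin{proof}
An automorphism of the model underlying $E(m,m)$ exchanges $x_2$ and $y_2$, so the first claim follows from (\ref{eq.centre}). If $m>m'$, announce the $\Pi_2$ formula
$p\vee K_{c_2}K_{c_3}\cdots K_{c_{m+1}}\delta_{m+1}$.
The only state where $\delta_{m+1}$ fails is $x_{m+2}$. It is reached from $x_2$ by the $m$ indicated steps, and it is more than $m$ steps from $y_2$. So the announcement removes $x_2$ and keeps $x_1,y_1,y_2$.
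\end{proof}

\begin{lemma}\label{lem.Etame}
Level $1$ is tame on the chains $E(m,m')$.
\end{lemma}
\begin{proof}
Let $M$ be such a chain, let $X$ be connected, and let $s\in X$. If $p$ is constant on $X$, then all states of $M|X$ are bisimilar and $X$ is the only outcome. Otherwise $M|X$ is a layered graph with one or two legs. We claim that the $1$-outcomes are then those of the following sets that contain $s$:
\begin{enumerate}
\item $X$;
\item the set of $p$-states of $X$;
\item the set of states satisfying $K_ap$ in $M|X$;
\item any connected set of $\neg p$-states of $X$ that contains an end of the chain $M|X$.
\end{enumerate}
This description can clearly be given in MSO. The four kinds of set are obtained by announcing $\top$, $p$, $K_ap$ and a suitable $\neg\delta_j$, respectively.

Conversely, let $Y$ be the outcome of $\alpha\in\Pi_1$. We apply Lemma~\ref{lem.depth} to $M|X$. If $Y$ contains both a $p$-state and a $\neg p$-state, then $\alpha$ holds at two adjacent edges of depths $1$ and $2$. So $\alpha$ holds everywhere and $Y=X$. If $Y$ contains only $\neg p$-states, then $\alpha$ holds at all edges deeper than $s$, so $Y$ is of the fourth kind. Finally, suppose that $Y$ contains only $p$-states but is not of the second kind. Then $x_1,y_1\in X$, and $s$ is the only one of them satisfying $\alpha$. Hence $s$ has no neighbour of depth $2$ in $X$. The other one does, as $p$ is not constant on $X$. So $Y$ is of the third kind.
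\end{proof}

\begin{theorem}\label{thm.mso1}
Let $2\leq n\leq\omega$. No sentence of $\langm(\{0,1\})$ is equivalent to $\Dia_n\theta$ on finite chains for two agents and one atom.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem.pump} and~\ref{lem.Etame}, any such sentence has the same value in $E(m,m)$ and $E(m',m)$ for some $m<m'$. By Lemma~\ref{lem.Etest}, $\Dia_n\theta$ does not.
\end{proof}

\subsection{APAL with set quantifiers does not contain APAL$^+$}

For the other direction we need two legs that positive formulas can compare, but that do not become bisimilar when the chain is cut. We obtain them by stretching one state of one leg into three:
\[ G(m,m') \ := \ (01)^m\ 000\,\underline{1}\,1\,0\ (10)^{m'} \qquad(m,m'\geq0). \]
Going outwards from the centre, the states are $x_1,\dots,x_{2m+4}$ on the left and $y_1,\dots,y_{2m'+2}$ on the right. We assign \emph{heights} as follows. The height of $y_i$ is $i-1$. The height of $x_1$ is $0$, that of $x_2,x_3,x_4$ is $1$, and that of $x_i$ is $i-3$ for $i\geq5$. Then $p$ is true exactly at even heights. A link between heights $j$ and $j+1$ is an $a$-link if $j$ is even and a $b$-link if $j$ is odd.

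The \emph{pattern} of a path lists the agents of its steps and the values of $p$ at its states. That a path with a given pattern starts at the current state is expressed by a formula built from literals, $\wedge$ and the $L_c$, so by the negation of a positive formula. Moreover, the pattern determines every change of height along the path. A step that keeps the value of $p$ keeps the height. An $a$-step from $p$ to $\neg p$ or a $b$-step from $\neg p$ to $p$ adds one. The remaining steps subtract one.

\begin{lemma}\label{lem.Gtest}
$G(m,m')\models\Dia_1\theta$ iff $m>m'$.
\end{lemma}
\begin{proof}
If $m\leq m'$, send every state to the state $y_i$ of the same height. This is a homomorphism, so $x_2\preceq_1y_2$ by Lemma~\ref{lem.hom}(1) with $k=0$. By (\ref{eq.centre}), $\Dia_1\theta$ is false.

If $m>m'$, let $\tau$ say that there is a path with the pattern of $x_2,x_3,\dots,x_{2m+4}$. Such a path from $y_2$ would end at height $2m+1$, hence at $x_{2m+4}$, which is too far from $y_2$. So the positive formula $p\vee\neg\tau$ removes $x_2$ and keeps $x_1,y_1,y_2$.
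\end{proof}

\begin{lemma}\label{lem.Gtame}
Every level $k\geq2$, including $\omega$, is tame on the chains $G(m,m')$.
\end{lemma}
\begin{proof}
Let $M$ be such a chain and let $X$ be connected with $|X|\geq7$. We show that $\equiv_1$ is the identity on $M|X$. All paths and distances below are within $X$.

Suppose that $s\equiv_1t$ and $s\neq t$. The same patterns start at $s$ and at $t$. Take a path from $s$ to a state of maximal height in $X$. As its pattern also starts at $t$, the state $t$ is not higher than $s$. By symmetry they have the same height. It follows that, for every $j$, they have the same distance to the set of states of height $j$.

If their height is $j\geq2$, they are $x_{j+3}$ and $y_{j+1}$. But the distances of these states to height $0$ are $j+2$ and $j$. So $s$ and $t$ are among the six consecutive states
\[ x_4,\ x_3,\ x_2,\ x_1,\ y_1,\ y_2 . \]
Since $|X|\geq7$, the set $X$ contains at least one of the states $x_5,y_3$ of height $2$. If it contains just one, then $s$ and $t$ have different distances to it. If it contains both, the distances of the six states to heights $0$ and $2$ are, in the above order,
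\[ (3,1),\ (2,2),\ (1,3),\ (0,3),\ (0,2),\ (1,1), \]
and these pairs are all different. In both cases we have a contradiction.

By Lemma~\ref{lem.def}, if $|X|\geq7$ the $k$-outcomes of $(X,s)$ are therefore all connected subsets of $X$ containing $s$. If $|X|\leq6$, whether $Y$ is a $k$-outcome depends only on the isomorphism type of $(M|X,s,Y)$. There are finitely many such types, and each is first-order definable.
\end{proof}

\begin{theorem}\label{thm.mso2}
No sentence of $\langm(\{0,2,3,\dots,\omega\})$ is equivalent to $\Dia_1\theta$ on finite chains for two agents and one atom.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem.pump} and~\ref{lem.Gtame}, any such sentence has the same value in $G(m,m)$ and $G(m',m)$ for some $m<m'$. By Lemma~\ref{lem.Gtest}, $\Dia_1\theta$ does not.
\end{proof}

\section{Expressivity of the levels}\label{sec.levels}

We now separate $\Dia_{k+1}$ from the quantifiers of all other levels, for every finite $k\geq1$. We again use models with two sides, governed by parameters $m$ and $m'$, in which $\Dia_{k+1}\theta$ says that $m>m'$. The lower and the higher quantifiers will fail to express this for opposite reasons. An announcement of level at most $k$ either does nothing, or erases all information about $m$ and $m'$. Announcements of level $k+2$ define every set of states when $m\neq m'$. What they can achieve is then monotone in both parameters, whereas the condition $m>m'$ is not.

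We first state what we need of the models, then construct them, and then prove the theorem.

\subsection{Families of models}

Let $k\geq1$, $D\geq2$ and $R\geq0$ be integers. Suppose we are given layered graphs $W_0\subseteq\dots\subseteq W_R$, with a common root and the same depths, a layered graph $F$, and a depth-preserving graph homomorphism $\pi:W_R\to F$. Suppose also that each $W_m$ has exactly one edge of each depth $1,\dots,D$, and at least one deeper edge.

For $m,m'\leq R$, let $N(m,m')$ be the layered graph obtained from a copy of $W_m$, the \emph{left wing}, and a copy of $W_{m'}$, the \emph{right wing}, by identifying their roots. The induced map $N(m,m')\to F$ is also called $\pi$. The edges of depth at most $D$ form a path $x_D,\dots,x_1,y_1,\dots,y_D$. We call it the \emph{stem}. It is common to all $N(m,m')$, and $x_1$ is the designated state.

Walks in graphs are taken to have at least one edge. A walk is \emph{proper} if it avoids the root, and its \emph{trace} is its image under $\pi$.

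\begin{definition}\label{def.family}
These data form a \emph{$k$-family} with parameters $D,R$ if the following hold.
\begin{description}
\item[F1] The relation $\equiv_k$ is the identity on $F$, and $e\equiv_k\pi(e)$ for every edge $e$ of every $N(m,m')$.
\item[F2] If two distinct vertices of $W_m$ have the same image, then some proper walk in $W_m$ from one of them has a trace that no walk in $W_m$ from the other has.
\item[F3] If $m>m'$, then some proper walk in $W_m$ has a trace that no walk in $W_{m'}$ has.
\item[F4] Let $\alpha\in\Pi_k$ be false somewhere in $F$, and let $s$ be a stem state with $F_{\pi(s)}\models\alpha$. Then the models $(N(m,m')|\alpha)_s$, for $m,m'\leq R$, are all bisimilar.
\end{description}
\end{definition}

\begin{lemma}\label{lem.family}
In a $k$-family:
\begin{enumerate}
\item if $m\neq m'$, then every set of states of $N(m,m')$ is defined by a $\Pi_{k+2}$ formula;
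\item $N(m,m')_{x_1}\models\Dia_{k+1}\theta$ iff $m>m'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each edge $f$ of $F$, let $\chi_f$ be the conjunction that defines $f$ according to F1 and Lemma~\ref{lem.def}. In $N(m,m')$ it defines $\pi^{-1}(f)$. Let $T=w_0f_1w_1\dots f_rw_r$ be a walk in $F$, let $a_i$ be the agent to whom $w_i$ belongs, and put
\[ \tau_T := L_{a_0}(\chi_{f_1}\wedge L_{a_1}(\chi_{f_2}\wedge\dots\wedge L_{a_{r-1}}\chi_{f_r})\dots). \]
Then $\neg\tau_T\in\Pi_{k+1}$. If $\pi(w)=w_0$, then $\tau_T$ is true at an edge incident to $w$ iff some walk from $w$ has trace $T$. When $T$ is proper, such a walk stays in one wing.

Each wing remains connected when the root is deleted. So the walk in F3 can be extended backwards to start at any vertex of $W_m$ other than the root. We obtain:
\begin{quote}
($*$) If $m>m'$, and $w,w'$ are non-root vertices of the left and the right wing respectively, then some walk from $w$ has a trace that no walk from $w'$ has.
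\end{quote}

(1) By symmetry assume $m>m'$. Suppose that $e\equiv_{k+1}e'$ and $e\neq e'$. By F1, $\pi(e)=\pi(e')$. As the graph is simple, $e$ and $e'$ have endpoints $w\neq w'$ with the same image, and these differ from the root. By F2 if they are in the same wing, and by ($*$) otherwise, some $\tau_T$ distinguishes $e$ from $e'$. This is a contradiction. So $\equiv_{k+1}$ is the identity, and Lemma~\ref{lem.def} applies.

(2) Let $m>m'$, and let $T$ be the trace that ($*$) provides for the lower endpoints of $x_2$ and $y_2$. The $\Pi_{k+1}$ formula $p\vee\neg\tau_T$ removes $x_2$ and keeps $x_1,y_1,y_2$. Now let $m\leq m'$. Map the left wing into the right wing by the inclusion $W_m\subseteq W_{m'}$, and fix the right wing. This homomorphism commutes with $\pi$, so by F1 it sends every edge to an $\equiv_k$-equivalent one. Lemma~\ref{lem.hom}(1) gives $x_2\preceq_{k+1}y_2$. In both cases the claim follows from (\ref{eq.centre}).
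\end{proof}

The chains with two legs already give an example.

\begin{lemma}\label{lem.one}
There is a $1$-family for all parameters $D\geq2$ and $R\geq0$.
\end{lemma}
\begin{proof}
Let $W_m$ be a path of $D+1+m$ edges starting at the root, let $F=W_R$, and let $\pi$ be the identity. F1 follows from Lemma~\ref{lem.depth} and the formulas $\neg\delta_j$. F2 is vacuous. For F3, take the deepest edge of $W_m$. If $\alpha\in\Pi_1$ is false somewhere in $F$, then by Lemma~\ref{lem.depth} it is false at depth $1$ or at depth $2$. So $p$ is constant on each component of $N(m,m')|\alpha$, and each component is bisimilar to a one-state model. This gives F4.
\end{proof}

\subsection{Ladders and ribbons}

In this subsection we fix $k\geq2$, $D\geq2$ and $R\geq0$, and construct a $k$-family. We begin with $F$. It has special vertices, the markers, whose presence cannot be detected at level $k$. They are modelled on the processes commonly used to separate the nested simulations of \cite{gv}, adapted to symmetric relations.

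The graph $F$ has a \emph{spine}, which is a path $v_0,\dots,v_H$ with root $v_0$, where $H=D+1+(R+3)k$. For $0\leq i\leq R+2$ let $g_i=D+2+ik$, and add a \emph{ladder} of \emph{side vertices} $u_j$ for $g_i\leq j\leq g_i+k-2$. The \emph{rank} of $u_j$ is $k-(j-g_i)$, so ranks decrease from $k$ to $2$ along a ladder. The vertex $u_j$ is joined to $v_{j-1}$, and also to $v_{j+1}$ unless it has rank $2$; see Figure~\ref{fig.ladder}. Both $u_j$ and $v_j$ have depth $j$. Side vertices at consecutive depths are in the same ladder.

The side vertices of rank $k$ are the \emph{markers}. We name them
\[ \zeta:=u_{g_0},\qquad \rho:=u_{g_1},\qquad \lambda_i:=u_{g_{i+2}}\quad(0\leq i\leq R). \]
An edge at a side vertex inherits the rank of that vertex. For any edge $e$ of $F$, let $\bar e$ be the spine edge of the same depth. Note that a spine vertex incident to $e$ is also incident to $\bar e$.

\begin{figure}[ht]
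\centering
\begin{tikzpicture}[thick,x=2cm,y=1.4cm]
\node (v0) at (0,0) {$v_{g-1}$};
\node (v1) at (1,0) {$v_{g}$};
\node (v2) at (2,0) {$v_{g+1}$};
\node (v3) at (3,0) {$v_{g+2}$};
\node (v4) at (4,0) {$v_{g+3}$};
\node (u1) at (1,1) {$u_{g}$};
\node (u2) at (2,1) {$u_{g+1}$};
\node (u3) at (3,1) {$u_{g+2}$};
\draw (v0)--(v1)--(v2)--(v3)--(v4);
\draw (v0)--(u1)--(v2)--(u3);
\draw (v1)--(u2)--(v3);
\draw[dashed] (-0.8,0)--(v0);
\draw[dashed] (v4)--(4.8,0);
\end{tikzpicture}
\caption{A ladder for $k=4$, with depth increasing to the right. The side vertices have ranks $4,3,2$, and $u_g$ is the marker. The states are the edges.}\label{fig.ladder}
\end{figure}

\begin{lemma}\label{lem.distinct}
The relation $\equiv_k$ is the identity on $F$.
\end{lemma}
\begin{proof}
For each side vertex $u_j$, of rank $\ell$, we define $\sigma_j\in\Pi_\ell$ that is true at the edges at $u_j$ and false at the edges at $v_j$. If $\ell=2$, let $\sigma_j:=K_{c_j}\delta_j$. This works because $v_j$ has a descending edge and $u_j$ has none. If $\ell>2$, let $\sigma_j:=K_{c_j}(\delta_j\vee\neg\sigma_{j+1})$. This works because the only descending edge of $u_j$ leads to $v_{j+1}$, whereas $v_j$ has one leading to $u_{j+1}$.

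Edges of different depths are distinguished by some $\neg\delta_j$. Of two distinct edges of the same depth, one is at $u_j$ and the other at $v_j$ for some $j$, so $\sigma_j$ distinguishes them.
\end{proof}

\begin{lemma}\label{lem.marker}
If $e$ is an edge at a marker, then $e\preceq_k\bar e$.
\end{lemma}
\begin{proof}
We show by induction on $\ell\geq1$ that $e\preceq_{\ell+1}\bar e$ for all edges $e$ of rank greater than $\ell$. The lemma is the case $\ell=k-1$. Let $h:F\to F$ send each $u_j$ of rank greater than $\ell$ to $v_j$, and fix all other vertices. This is a depth-preserving homomorphism. By Lemma~\ref{lem.hom}(1) it suffices to prove that $e\equiv_\ell h(e)$ for all $e$.

For $\ell=1$ this follows from Lemma~\ref{lem.depth}. Let $\ell\geq2$. The induction hypothesis says that $f\preceq_\ell\bar f$ for all $f$ of rank at least $\ell$. We verify the assumption of Lemma~\ref{lem.hom}(2) at a vertex $w$, for an edge $f$ at $h(w)$.

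If $h(w)=w$, then $f$ is an edge at $w$, and $f\preceq_\ell h(f)$. Otherwise $w=u_j$ has rank greater than $\ell$, so greater than $2$. Its two edges are then mapped onto the two spine edges at $v_j$. Any other edge $f$ at $v_j$ leads to $u_{j-1}$ or $u_{j+1}$ and so has rank at least $\ell$. Hence $f\preceq_\ell\bar f$, and $\bar f$ is one of those two spine edges.
\end{proof}

Next we connect markers by a route that is broken by the removal of any edge type that it is made from. The \emph{body} is the subgraph of $F$ induced by the vertices of depth greater than $D$ that are not markers. Its \emph{top} is $v_{D+1}$. Every vertex of the body can be reached from the top by descending within the body. List the edges of the body as $e_1,\dots,e_t$ \emph{in order of non-increasing depth}.

For $0\leq i\leq R$ and $\varepsilon\in\{0,1\}$, the \emph{ribbon} $Q(i,\varepsilon)$ is the following connected graph.
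\begin{itemize}
\item Take $t+1$ disjoint copies of the body, numbered $0,\dots,t$.
\item For $1\leq r\leq t$, add \emph{bridge} $r$. It joins the upper endpoint of $e_r$ in copy $r-1$ to the lower endpoint of $e_r$ in copy $r$.
\item Attach the marker $\lambda_i$ to copy $0$ and the marker $\zeta$ to copy $t$. If $\varepsilon=1$, also attach $\rho$ to copy $t$. A marker is attached to a copy by the edges that it has in $F$.
\end{itemize}
In particular, $\zeta$ is adjacent to the top of copy $t$.

The graph $W_m$ consists of the path $v_0,\dots,v_D$, the disjoint ribbons
\[ Q(i,0)\ \ (0\leq i\leq R) \qquad\text{and}\qquad Q(i,1)\ \ (0\leq i\leq m), \]
and an edge from $v_D$ to the top of every copy in every ribbon. The map $\pi$ sends each vertex to the vertex of $F$ of which it is a copy. It is a homomorphism, and it sends bridge $r$ to $e_r$. Every vertex whose image has depth $j>0$ has a neighbour whose image has depth $j-1$. So $W_m$ is a layered graph and $\pi$ preserves depth.

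\begin{lemma}\label{lem.ribbons}
These data form a $k$-family with parameters $D,R$.
\end{lemma}
\begin{proof}
\textbf{F1.} The first half is Lemma~\ref{lem.distinct}. For the second, let $w$ be a vertex of $N(m,m')$ and $f$ an edge at $\pi(w)$. Then $f$ is the image of an edge at $w$, except possibly when $\pi(w)$ is on the spine and $f$ leads to a marker. In that case $\bar f$ is such an image, and $f\preceq_k\bar f$ by Lemma~\ref{lem.marker}. So Lemma~\ref{lem.hom}(2) applies to $\pi$.

\smallskip\noindent
\textbf{F2.} Distinct vertices $w,w'$ of $W_m$ with the same image lie in ribbons. Note that a walk whose vertices all have depth greater than $D$ stays in one ribbon.

Suppose that $w,w'$ are in different ribbons. Different ribbons have different sets of markers, so one of the two, say that of $w$, has a marker that the other lacks. A walk within the ribbon from $w$ to this marker is as required.

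Suppose that they are in the same ribbon, say $w$ in copy $r$ and $w'$ in copy $r'<r$. From $w$, ascend to the top of copy $r$. Then, for $j=r+1,\dots,t$, descend to and across bridge $j$ and ascend to the top of copy $j$. Finally take the edge to $\zeta$. Before its last edge, this walk has exactly $t-r$ maximal descending segments.

Along any walk in the ribbon, the copy number increases only when a bridge is descended. A descending segment contains at most one bridge: after bridge $j$ it is in copy $j$, and by the order of the list it is already deeper than the upper endpoint of bridge $j+1$. So a walk from $w'$ with the above trace would, before its last edge, be in a copy numbered at most $r'+t-r<t$. From there it cannot step to $\zeta$.

\smallskip\noindent
\textbf{F3.} Take a walk within $Q(m,1)$ from $\lambda_m$ to $\rho$. If $m'<m$, no ribbon of $W_{m'}$ has both these markers.

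\smallskip\noindent
\textbf{F4.} By F1, the announcement of $\alpha$ removes exactly the edges whose images falsify $\alpha$ in $F$. By Lemma~\ref{lem.marker}, if $\alpha$ is false at an edge $e$ at a marker, then it is false at $\bar e$. So $\alpha$ is false at a spine edge of depth at most $D+1$ or at an edge $e_r$ of the body.

In the first case all edges of that depth are removed. If $s$ is above this cut, its component lies in the stem and is independent of $m,m'$. If $s$ is below the cut, $p$ is false throughout its component, which is therefore bisimilar to $O$.

In the second case bridge $r$ is removed from every ribbon. We define a map $h$ from the vertices of $N(m,m')$ to those of its subgraph $N(0,0)$. It fixes $N(0,0)$. On a ribbon $Q(i,1)$ with $i\geq1$ it acts as follows, within the same wing:
\begin{itemize}
\item copies $0,\dots,r-1$ and $\lambda_i$ are sent to their counterparts in $Q(i,0)$;
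\item copies $r,\dots,t$ and $\zeta,\rho$ are sent to their counterparts in $Q(0,1)$.
\end{itemize}
The map $h$ commutes with $\pi$, and bridge $r$ was the only edge between the two parts of the ribbon. Hence, for every vertex $w$, it maps the surviving edges at $w$ onto the surviving edges of $N(0,0)$ at $h(w)$. So it induces a bisimulation between $N(m,m')|\alpha$ and $N(0,0)|\alpha$ that fixes $s$.
\end{proof}

\subsection{No level from $1$ to $\omega$ is definable from the others}

We can now prove the main result. Explicit announcements need some care, as they may themselves contain quantifiers. We deal with them and with the higher quantifiers by a single pigeonhole argument.

\begin{theorem}\label{thm.main}
Let $n\in\{1,2,\dots,\omega\}$ and let $I$ be the set of all levels other than $n$. No formula of $\lang(I)$ is equivalent to $\Dia_n\theta$ on finite models for two agents and one atom.
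\end{theorem}
\begin{proof}
For $n=1$ this follows from Theorem~\ref{thm.mso2}. Let $n\geq2$ and $\phi\in\lang(I)$. If $n$ is finite, put $k=n-1$ and $\eta=1$. If $n=\omega$, choose a finite $k\geq1$ that bounds all levels occurring in $\phi$, and put $\eta=0$. Let $D=d(\phi)+2$.

In a $k$-family with this $D$, define the \emph{colour} of a model $N=N(m,m')$ as the set of triples $(\psi,U,s)$ such that $\psi$ is a subformula of $\phi$, $U$ is a set of stem states, $s$ is a stem state outside $U$, and $(N-U)_s\models\psi$. Here $N-U$ is the restriction of $N$ to the states outside $U$. The stem has $2D$ states, so the number of colours has a finite bound $\kappa$ that does not depend on $R$.

By Lemmas~\ref{lem.one} and~\ref{lem.ribbons} there is a $k$-family with parameters $D$ and $R=2\kappa+1$. Two of the $\kappa+1$ models $N(m,m+\eta)$ with $m\in\{0,2,\dots,2\kappa\}$ have the same colour, say those for $m<m'$. Put
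\[ M^1=N(m,m+\eta),\qquad M^2=N(m',m+\eta),\qquad M^3=N(m',m'+\eta). \]
Then $M^1$ is a submodel of $M^2$, which is a submodel of $M^3$. The models $M^1$ and $M^3$ have the same colour, and $m'>m+\eta$.

We claim that $M^1$ and $M^2$ agree on every subformula of $\phi$ at every stem state $s$. The proof is by induction on the subformula, where atoms and connectives are immediate. We use that every state outside the stem is at distance at least $D$ from the $p$-states. By Lemma~\ref{lem.const}, such a state agrees with $O$ on all subformulas of $\phi$.

\smallskip\noindent
\textbf{Case $K_c\psi$.} The $c$-class of $s$ contains the same stem states in both models, and on these the induction hypothesis applies. It contains further states in both models or in neither, and these all agree with $O$.

\smallskip\noindent
\textbf{Case $\Box_j\psi$ with $j\leq k$.} Let $\alpha\in\Pi_j$. If $\alpha$ is true everywhere in $F$, then by F1 it changes neither model, and the induction hypothesis applies to $\psi$. Otherwise, by F1 and F4, either $\alpha$ is false at $s$ in both models, or $(M^1|\alpha)_s$ and $(M^2|\alpha)_s$ are bisimilar, so that Lemma~\ref{lem.inv} applies. In each case the models agree on $[\alpha]\psi$ at $s$.

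\smallskip\noindent
\textbf{Case $\Box_j\psi$ with $j>k$.} Then $n=k+1$, $\eta=1$ and $j\geq k+2$. By Lemma~\ref{lem.family}(1), every submodel of $M^2$ and every submodel of $M^3$ results from a $\Pi_j$ announcement in that model. Hence
\[ M^3_s\models\Box_j\psi \quad\Rightarrow\quad M^2_s\models\Box_j\psi \quad\Rightarrow\quad M^1_s\models\Box_j\psi . \]
The first and last statements are equivalent, since $M^1$ and $M^3$ have the same colour.

\smallskip\noindent
\textbf{Case $[\chi]\psi$.} By induction, $\chi$ is false at the same set $U$ of stem states in both models. We may assume $s\notin U$. If $O\not\models\chi$, then both restrictions consist of the stem without $U$, and we are done. Otherwise they are $M^1-U$ and $M^2-U$. If $U$ is empty, the induction hypothesis for $\psi$ applies.

So let $U$ be non-empty. Then the stem is cut to the left or to the right of $s$. If it is cut to the left, the component of $s$ contains no state of the left wing outside the stem. It is therefore the same in $M^1-U$ and $M^2-U$, and Lemma~\ref{lem.inv} applies. If it is cut to the right, the component of $s$ is likewise the same in $M^2-U$ and $M^3-U$. So these two models agree on $\psi$ at $s$. So do $M^3-U$ and $M^1-U$, by the equality of colours. This proves the claim.

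\smallskip
We now have the following.
\begin{enumerate}
\item $M^1_{x_1}\not\models\Dia_n\theta$. For finite $n$ this is Lemma~\ref{lem.family}(2). For $n=\omega$ it follows from (\ref{eq.centre}), as an automorphism of $N(m,m)$ exchanges $x_2$ and $y_2$.
\item $M^2_{x_1}\models\Dia_n\theta$, by Lemma~\ref{lem.family}(2) and $\Pi_{k+1}\subseteq\Pi_n$.
\item $M^1_{x_1}\models\phi$ iff $M^2_{x_1}\models\phi$, by the claim.
\end{enumerate}
Both models are finite, so $\phi$ is not equivalent to $\Dia_n\theta$ on finite models.
\end{proof}

\begin{corollary}
Assume at least two agents and at least one atom, and let $I,J\subseteq\{1,2,\dots,\omega\}$. Then $\APAL_J$ is at least as expressive as $\APAL_I$ iff $I\subseteq J$. This holds on all epistemic models and on finite epistemic models. In particular, the logics
\[ \PAPAL,\ \ \APAL_{\{2\}},\ \ \APAL_{\{3\}},\ \ \dots,\ \ \APAL \]
are pairwise incomparable.
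\end{corollary}
\begin{proof}
If $I\subseteq J$, then $\lang(I)\subseteq\lang(J)$. If $n\in I\setminus J$, apply Theorem~\ref{thm.main}.
\end{proof}

Level $0$ is allowed in the competing language of Theorem~\ref{thm.main}, but the theorem does not extend to $n=0$. With a single atom, $\Box_0\phi$ is equivalent to $\phi\wedge[p]\phi\wedge[\neg p]\phi$.

\section{Conclusion}

We strengthened the incomparability of \APAL{} and \PAPAL{} in two ways, both for finite models with two agents and one atom. The quantifiers over $\Pi_1,\Pi_2,\dots,\Pi_\omega$ are mutually independent. And neither of the two original logics contains the other when it is extended with common knowledge and set quantifiers.

Our proof of independence for the levels $2,3,\dots,\omega$ uses Lemma~\ref{lem.const}, which fails for common knowledge. We leave open whether these levels remain independent of one another when common knowledge or set quantifiers are added.

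\end{document}
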